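# The alliance between self-interaction and updating passivity under strong selection on trees of large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Under weak selection on large regular graphs, self-interaction helps cooperation and uniform updating passivity hinders it. We ask whether this conflict persists when selection is strong. We study the donation game with death–birth updating and exponential fitness on the infinite $k$-regular tree, with self-interaction weight $w_I$ and passivity weight $w_R$. Suppose that $k$ is sufficiently large, that $(c-w_Ib)/((1-w_I)b)$ lies between $3/\sqrt k$ and $1/1000$, and that the selection strength $\delta$ is large enough in terms of $k,b,c,w_I$. We prove that every finite group of cooperators dies out if $\ln\frac{kw_R}{1-w_R}\le\delta(c-w_Ib)$. A single cooperator survives with positive probability if $\ln\frac{kw_R}{1-w_R}\ge1000\,\delta(c-w_Ib)$. In this range passivity is what makes cooperation possible, and self-interaction lowers both bounds on the amount required. Even without self-interaction, $b/c\ge1000$ suffices for survival at every large degree, provided that selection is strong enough and $w_R$ is close enough to one. On the line, by contrast, passivity raises the survival threshold at every selection strength.

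**Highlights**

- Passivity alone turns extinction into survival under strong selection on large-degree trees
- The required benefit-to-cost ratio then stays bounded as the degree grows
- Over a range of costs, the required log-odds of passivity is located up to a constant factor
- An exact threshold shows that no reversal occurs on the line

## 1. Introduction

Network reciprocity weakens as players acquire more neighbors. For death–birth updating under weak selection, this is expressed by the rule $b/c>k$ [1,2]. Wang, Zhu and Szolnoki [3] added two self-loops to that model. A player meets its own strategy with weight $w_I$, and it counts its own fitness with weight $w_R$ when updating. They found that a large population favors cooperation when

$$\frac cb<w_I+\frac{1-w_I}{k}\cdot\frac{1-w_R}{1+w_R}.\tag{1}$$

The two weights pull in opposite directions. As $w_R\to1$, the contribution of the network vanishes altogether, as had been shown for $w_I=0$ in [4].

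Later weak-selection studies treated self-loops on irregular networks [5] and found that passivity concentrated on hubs can be helpful [6]. Simulations of other inertia rules at finite selection strength have also shown gains for cooperation [7], a contrast pointed out in [4]. Beyond weak selection, there are exact solutions on cycles [8,9] and survival and extinction results on lattices [10,11]. We know of no earlier proof that a passivity shared by all players can rescue cooperation. Is the conflict in Eq. (1) a property of the two self-loops, or only of weak selection?

We answer this question on the regular tree, the loop-free structure that underlies the pair approximation in [3]. For large degree and strong selection, we show that nearly complete passivity lets cooperators survive at a benefit-to-cost ratio that does not grow with $k$. A complementary extinction theorem shows that passivity is responsible.

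The proofs borrow three general ideas: stars as reservoirs, from the contact process [12]; nucleation, from metastability theory [13]; and block constructions [14]. The main new step shows that passivity lets a damaged cooperative cluster repair itself.

## 2. Model

Players occupy the infinite $k$-regular tree. Player $i$ cooperates ($s_i=1$) or defects ($s_i=0$) and has $k_i$ cooperating neighbors. Let $b>c>0$, $\delta>0$ and $w_I,w_R\in[0,1)$. As in [3], payoff and fitness are

$$\pi_i=-cs_i+b\Big(w_Is_i+(1-w_I)\frac{k_i}{k}\Big),\qquad F_i=e^{\delta\pi_i}.$$

Each player updates at rate one. It then keeps its strategy with weight $w_RF_i$, or copies a neighbor $j$ with weight $(1-w_R)F_j/k$.

Define

$$q=e^{\delta(1-w_I)b/k},\qquad \gamma=\frac{k(c-w_Ib)}{(1-w_I)b},\qquad q^\theta=\frac{kw_R}{1-w_R},$$

with $\theta=-\infty$ when $w_R=0$. These measure selection, net cost and passivity, respectively, and $\gamma<k$. Then $F_i=q^{k_i-\gamma s_i}$, and $i$ copies its neighbor $j$ at rate

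$$\frac{F_j}{q^\theta F_i+\sum_{l\sim i}F_l}.\tag{2}$$

In this notation Eq. (1) reads $\gamma<(1-w_R)/(1+w_R)$.

We start from finitely many cooperators, so only finitely many strategy changes, or *flips*, occur in finite time. Cooperation *survives* if cooperators are present at all times.

## 3. Theoretical analysis

### 3.1. The conditions for survival and extinction

**Theorem 1.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $0<\gamma\le k/1000$. There is $q_0(k,\gamma)$ such that a single cooperator survives with positive probability whenever*

$$q\ge q_0\quad\text{and}\quad\theta\ge1000\max(\gamma,\sqrt k).$$

**Theorem 2.** *Let $3\sqrt k\le\gamma<k$. There is $q_0(k,\gamma)$ such that every finite group of cooperators dies out almost surely whenever $q\ge q_0$ and $\theta\le\gamma$.*

Theorem 2 is proved in Section 3.4 and Theorem 1 in Appendix A. The constants are not optimized, and the proof gives $k_0=10^9$.

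### 3.2. The alliance between self-interaction and updating passivity

Both theorems apply when $k\ge k_0$, $3\sqrt k\le\gamma\le k/1000$ and $\delta$ is large. In the original parameters, they give

$$\ln\frac{kw_R}{1-w_R}\le\delta(c-w_Ib)\ \Rightarrow\ \text{extinction},$$

$$\ln\frac{kw_R}{1-w_R}\ge1000\,\delta(c-w_Ib)\ \Rightarrow\ \text{survival with positive probability}.$$

Raising $w_R$ with everything else fixed therefore takes the population from extinction to survival. Under weak selection, self-interaction raises the passivity that cooperation can tolerate. Here it lowers both bounds on the passivity that cooperation needs.

For fixed $w_R\in(0,1)$, we have $\theta\to0$ as $\delta\to\infty$. Thus Theorem 2 covers every fixed passivity, whereas Theorem 1 needs $1-w_R$ to be exponentially small in $\delta$. Table 1 compares the regimes.

**Table 1.** Conditions without self-interaction ($w_I=0$).

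| Regime | Outcome |
|---|---|
| Weak selection, large population [3,4] | Favored if and only if $b/c>k\frac{1+w_R}{1-w_R}$ |
| $w_R$ fixed, then $\delta$ large | Extinction if $b/c\le\sqrt k/3$ |
| $k\ge k_0$, $\delta$ large, then $w_R$ close to 1 | Survival is possible if $b/c\ge1000$ |

The mechanism is informally as follows. A cooperator surrounded by cooperators forms a long-lived star. Building a new star takes a time $q^{\Theta(\gamma^2)}$, so existing stars must last longer than that. When the center of a star defects, its leaves follow one by one, while an adjacent star tries to win the center back. Without passivity, both events have rates of order one, and the star is easily lost.

With nearly complete passivity, rate (2) is proportional to $F_j/F_i$. Every lost leaf makes the defecting center poorer, which slows the next loss and speeds up reconversion. The star is then repaired unless many unlikely events coincide.

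### 3.3. Branches and environments

Put $n=k-1$ and root the tree at an edge $\{o,o'\}$. Every vertex has $n$ children and one parent, with $o$ and $o'$ serving as each other's parent. Let $|y|$ be the distance from $y$ to $\{o,o'\}$. The *branch* $B_y$ consists of $y$ and its descendants.

At any time, a vertex $y$ is exactly one of the following:

- *empty*, if $B_y$ contains no cooperator;
- a *tip*, if $y$ is the only cooperator in $B_y$;
- *busy*, if some proper descendant of $y$ cooperates.

Let $d_y$ count the nonempty children of $y$, let $\ell_y$ count its children that are tips, and let $h_y$ count its nonempty proper descendants. A *birth* is the conversion of an empty vertex by its cooperating parent. A *death* is the flip of a tip. The number $h_y$ rises by one at each birth below $y$, falls by at least one at each death below $y$, and is otherwise constant. If $h_y\ge1$, there is a tip below $y$.

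Rates inside a branch depend on the outside only through the strategy and payoff of the parent of its top vertex. An *environment* is any non-anticipating rule that chooses these two quantities among their finitely many possible values. Our estimates for a branch hold in every environment. They can therefore be restarted at stopping times, conditionally on the past.

In both proofs, $k$ and $\gamma$ are fixed and $q\to\infty$. We write $X\lesssim Y$ if $X\le CY$ with $C=C(k,\gamma)$. All bounds, including $o(1)$ terms, are uniform over environments and over the permitted values of $\theta$.

### 3.4. Extinction under moderate passivity

We now prove Theorem 2. Its hypotheses imply $k>9$. Put $t_1=q^{3k}$ and $M=\lfloor\gamma\rfloor$.

**Step 1: growth is rare.** Suppose that $y$ is not busy at time 0. While $h_y=j<M$, every cooperator in $B_y$ has fitness at most $q^{j+1-\gamma}\le1$. For a birth, the denominator in (2) is at least $n$. Hence $h_y$ rises at rate at most $kq^{j+1-\gamma}$.

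Since $\theta\le\gamma$, a tip below $y$ dies at rate at least $nq/(q+nq+1)\ge1/2$. This bound also holds for any tip whose parent defects, whatever the parent's payoff.

Until it reaches $M$, the process $h_y$ is therefore dominated by the birth–death chain with rates $kq^{j+1-\gamma}$ and $1/2$. By reversibility, that chain, started at 0, is at $j$ at any given time with probability at most $\prod_{i=1}^j2kq^{i-\gamma}$. Moreover,

$$\sum_{i=1}^M(\gamma-i)\ge\frac{\gamma(\gamma-1)}2\ge4k.$$

Integrating the rate of entry into $M$, we obtain

$$\mathbb P(h_y\text{ reaches }M\text{ by }t_1)=o(1),\qquad \sup_{t\le t_1}\mathbb P(y\text{ is busy at }t)=o(1).\tag{3}$$

Let $U$ be the supremum of

$$\mathbb E\sum_{z\in B_y\text{ busy at }t}2^{|z|-|y|}$$

over $t\le t_1$, environments, and initial states in which $y$ is not busy. It is finite, because a vertex $j$ generations below $y$ becomes nonempty by time $t$ with probability at most $t^j/j!$.

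Until $h_y$ reaches $M$, the sum is at most $M2^M$, and it vanishes unless $y$ is busy. When $h_y$ reaches $M$, the branch consists of at most $M$ busy vertices and at most $nM$ branches with non-busy top vertices, all within $M$ generations of $y$. Restarting in those branches and using (3) gives $U\le o(1)+o(1)(1+U)$. Hence $U=o(1)$.

**Step 2: the lowest busy vertices are cleared.** Call a busy vertex *lowest* if it has no busy child. If $y$ is lowest, the following sequence makes it non-busy, with unnecessary moves skipped:

1. One child dies.
2. The vertex $y$ copies an empty child.
3. The remaining cooperating children die.

The first two moves have rates $\gtrsim q^{-k}$, and the others have rates at least $1/2$. The total flip rate of $y$, its children and its grandchildren is $\lesssim1$. So the sequence is completed without interference in unit time with probability $\gtrsim q^{-2k}$.

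Suppose that $y$ is lowest at time 0, and apply (3) to its children. By Markov's inequality, with probability $1-o(1)$ there are at least $t_1/2$ integer times in $[0,t_1-1]$ at which $y$ has no busy child. Since $t_1q^{-2k}\to\infty$, the vertex $y$ becomes non-busy before $t_1$ with probability $1-o(1)$. Restarting at that moment shows that it is busy at $t_1$ with probability $o(1)$.

**Step 3: contraction.** Let $V=\sum_{y\text{ busy}}2^{|y|}$, and suppose that $V(0)\ge1$. Every busy vertex lies on the path from the root edge to a lowest one. The lowest vertices thus contribute at least $V(0)/2$.

The initially non-busy vertices form branches $B_z$ with $\sum_z2^{|z|}\le2nV(0)+2$. Steps 1 and 2 give, for large $q$,

$$\mathbb EV(t_1)\le\big(\tfrac12+o(1)\big)V(0)+U\,(2nV(0)+2)\le\tfrac34V(0).$$

The process observed at multiples of $t_1$ therefore reaches $V=0$ almost surely. At that time only $o$ and $o'$ can be cooperators, and there is a fixed positive probability of extinction by the next observation. Repeating the argument proves Theorem 2. ∎

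## 4. Extension to other graphs

### 4.1. The line

For $k=2$ there is no reversal. The following calculation is the standard one for cycles [8,9], with both weights included.

**Proposition 3.** *For $k=2$ and any $\delta>0$, a single cooperator survives with positive probability if and only if*

$$q^{2\gamma}<\frac{q^\theta+q}{q^\theta+q^{-1}}.$$

*Proof.* The cooperators form an interval. When its length is at least three, each end advances and retreats at the respective rates

$$\frac{q^{1-\gamma}}{q^{\theta+1}+q^{1-\gamma}+1},\qquad\frac{q}{q^{\theta+1-\gamma}+q+q^{2-\gamma}}.$$

Survival is possible exactly when the first exceeds the second. Cross-multiplying gives the claim. ∎

The right-hand side of the condition decreases with $w_R$. As $\delta\to0$, the threshold tends to that of Eq. (1).

### 4.2. Finite graphs of large girth

Under the hypotheses of Theorem 1, the proof gives $p_*>0$ such that, for every $N$, there are at least $N$ cooperators at some fixed time with probability at least $p_*$. Up to that time, the process stays in a bounded ball except with arbitrarily small probability. Hence a single cooperator gives rise to $N$ cooperators with probability at least $p_*/2$ on every $k$-regular graph of sufficiently large girth. We make no claim about fixation.

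## 5. Conclusion

The conflict between self-interaction and updating passivity depends on the strength of selection. On trees of large degree under sufficiently strong selection, there is a range of costs in which cooperation dies out at moderate passivity and survives at nearly complete passivity. Any transition between these outcomes occurs where $\ln\frac{kw_R}{1-w_R}$ is of order $\delta(c-w_Ib)$. The same limit $w_R\to1$ that erases network reciprocity in Eq. (1) then permits survival at a benefit-to-cost ratio independent of the degree.

Our proof requires very large degrees and does not apply to the square lattice. We have not shown that survival is monotone in $w_R$ between the two bounds. The sharp constants and the smallest degree at which the reversal occurs remain open.

## Appendix A. Survival under strong passivity

### A.1. Constructing the system

Assume the hypotheses of Theorem 1 with $k\ge10^9$. Speed up time by the factor $q^\theta$, so that $i$ copies $j$ at rate

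$$F_j/W_i,\qquad W_i=F_i+q^{-\theta}\sum_{l\sim i}F_l.\tag{A.1}$$

Put $\Gamma=\max(\gamma,\sqrt k)$ and

$$m=\lceil\Gamma/10\rceil,\quad J=\lfloor2\gamma\rfloor+1,\quad K=40m+2J,\quad\sigma=10\Gamma,\quad x=125\Gamma.$$

These satisfy

$$8x\le\min(\theta,k),\qquad K+\gamma+2\le\sigma,\qquad m+6\sigma\le x/2.\tag{A.2}$$

For $1\le j<J$, let

$$r_j=\frac{n-j}{jn}\,q^{j-2\gamma}.$$

Then $r_j\le1$, and $r_j=o(1)$ unless $j=2\gamma$. Define

$$\nu=nq^{-\gamma}\prod_{j=1}^{J-1}r_j,\qquad T=\Big\lceil\frac{6m}{n\nu}\Big\rceil.$$

Since $q^{\gamma-2\gamma J}\lesssim\nu\lesssim q^{-\gamma}$, we have

$$n\nu T=6m+o(1),\qquad T\lesssim q^{2\gamma J}.\tag{A.3}$$

Disjoint branches are not independent. The following application of dynamic programming provides a substitute.

**Lemma 1.** *Take finitely many disjoint branches with given initial states. Let $X_i$ be the state of the $i$th branch, frozen when it first enters a prescribed, possibly empty, set. Let $E_i$ be an event determined by $X_i(t)$. If $\mathbb P(E_i)\le\varepsilon_i$ in every environment, then $\mathbb P(\bigcap_iE_i)\le\prod_i\varepsilon_i$.*

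*Proof.* Also freeze $X_i$, and declare $E_i$ false, if a cooperator appears more than $H$ generations down. It suffices to treat this case and let $H\to\infty$.

Now $X_i$ has finitely many states, and its generator $L_e$ depends on an environment value $e$ from a finite set. Let $V_i$ solve the Lipschitz system

$$-\partial_sV_i=\max_eL_eV_i,\qquad V_i(t,\cdot)=\mathbf 1_{E_i}.$$

In the environment that always chooses a maximizer, $V_i(s,X_i(s))$ is a martingale. Therefore $0\le V_i\le1$ and $V_i(0,X_i(0))\le\varepsilon_i$. In any environment its drift is nonpositive. Different branches never jump simultaneously, so $\prod_iV_i(s,X_i(s))$ is a supermartingale. ∎

### A.2. Limiting the growth

**Lemma 2.** *Suppose that $y$ is not busy at time 0, and let $\tau_y$ be the first time at which $h_y=J$. Uniformly in $t$,*

$$\mathbb P(\tau_y\le t)\le(1+o(1))\nu t,\qquad\mathbb P(y\text{ is busy at }t,\ \tau_y>t)\lesssim q^{-2\gamma}.$$

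*Proof.* A cooperator $z$ converts each empty child at rate at most $F_z/q\le q^{d_z-\gamma}$. In particular, busy periods of $y$ begin at rate at most $nq^{-\gamma}$.

Let $1\le h_y=j<J$. Every tip $z$ below $y$ has $W_z\le(1+o(1))q^{1-\gamma}$, so it dies at rate at least $(1-o(1))nq^\gamma$. There are two cases.

- If $d_y=j$, there are $j$ tips, and the total birth rate is at most $(n-j)q^{j-\gamma}+jnq^{-\gamma}$.
- Otherwise $d_z\le j-1$ throughout $B_y$, and the total birth rate is $\lesssim q^{j-1-\gamma}$.

In both cases, the ratio of the upward to the downward rate of $h_y$ is at most $(1+o(1))r_j$. By gambler's ruin, a busy period reaches $J$ with probability at most $(1+o(1))\prod_jr_j$. This proves the first bound.

From any state with $1\le h_y<J$, the period ends within time $q^{-\gamma}$ with probability $\gtrsim1$. Its length, stopped at $\tau_y$, thus has an exponential tail on the scale $q^{-\gamma}$. Integrating this tail against the starting rate proves the second bound. ∎

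**Lemma 3.** *Fix a vertex $z$ and consider its children that are not busy at time 0. With probability at least $1-e^{-m/10}-o(1)$, at no time in $[0,3T]$ are more than $K/2$ of them busy.*

*Proof.* Let $Z$ count those children with $\tau_y\le3T$. By Lemmas 1 and 2 and (A.3), any $j$ specified children all belong to this class with probability at most $((18+o(1))m/n)^j$. Expanding over subsets gives $\mathbb E[1.1^Z]\le e^{(1.8+o(1))m}$. Since $20\ln1.1>1.9$, we get $\mathbb P(Z\ge20m)\le e^{-m/10}$ for large $q$.

Suppose that $J+1$ children are busy together, each before its own time $\tau_y$. Then one of them became busy while $J$ others were in that condition. By Lemmas 1 and 2, the expected number of such moments is $\lesssim Tq^{-\gamma}q^{-2\gamma J}=o(1)$. Finally, $20m+J=K/2$. ∎

### A.3. Updating a sparse vertex

Call a vertex *sparse* if it has at most $K$ busy children. A sparse vertex $y$ satisfies

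$$d_y-K\le\ell_y\le d_y,\qquad q^{\ell_y-\gamma}\le F_y\le q^{d_y+1}.$$

Call $y$ *strong* if it cooperates and $\ell_y\ge n-K$. It is then sparse, and $F_y\ge q^{k-\sigma+1}$. Write $\wedge$ for the minimum, and set

$$\lambda(d)=q^{\theta\wedge(k-d)},\qquad\Theta_y=q^{-k}\sum_{z\sim y}(1-s_z)F_z.$$

Eq. (A.1) gives the following rates for a sparse vertex $y$.

**(R1) If $y$ cooperates,** $\ell_y$ falls at rate $\lesssim q^\gamma$, because a tip child dies at rate at most $nq^\gamma$ and becomes busy at rate at most $nq^{-\gamma}$. If $\ell_y=\ell<n-K$, there is an empty child, and it is converted at rate

$$\frac{F_y}{q+q^{-\theta}(F_y+n)}\gtrsim q^{(\theta\wedge\ell)-\sigma}.$$

**(R2) If $y$ defects,** $d_y$ cannot rise. A tip child becomes busy at rate $\lesssim1$ and dies at rate

$$\frac{nq+F_y}{q^{-\gamma}+q^{-\theta}(nq+F_y)},$$

which is of order $q^\theta\wedge(q^\gamma F_y)$. Thus $d_y$ falls from a value $d>K$ at rate $\gtrsim q^{(\theta\wedge d)-\sigma}$. Also, $\ell_y$ falls from $\ell+1$ to $\ell$ at rate $\lesssim q^{(\theta\wedge\ell)+\sigma}$.

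**(R3) The vertex $y$ flips** at rate at most $q^\theta\wedge(kq^k/F_y)\lesssim q^\sigma\lambda(d_y)$. If it has a strong neighbor, then

$$q^{k-\sigma}\le\lambda(d_y)W_y\lesssim q^{k+1}.$$

In that case it turns to defection at rate at most $q^\sigma\lambda(d_y)\Theta_y$, and to cooperation at rate $\gtrsim q^{-\sigma}\lambda(d_y)$.

By (R1) and the bound $kq^k/F_y$ in (R3), a strong vertex ceases to be strong at rate $\lesssim q^\sigma$.

For an interval between two stopping times, let $\langle X\rangle$ be the expected integral of $X$ over the interval. Events are identified with their indicators.

**Lemma 4.** *Suppose that the interval has length at most one, and that $y$ and its neighbors are sparse during it. Then:*

*(a) $\langle\Theta_y\rangle\lesssim q^{3\sigma-4x}$.*

*(b) $\langle y\text{ defects}\rangle\lesssim q^{5\sigma-4x}+q^{2\sigma}\langle y\text{ has no strong neighbor}\rangle$.*

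*(c) If $\ell_y\ge f$ during the interval, where $0\le f\le\theta$, then*

$$\langle y\text{ is not strong}\rangle\lesssim q^{2\sigma-f}+q^{2\sigma}\langle y\text{ defects}\rangle.$$

*Proof.* The expected number of transitions of any kind equals the expected integral of their rate. Let $D(z,d)$ be the set of states in which $z$ defects and $d_z=d$. By (R2), each spell of defection visits this set at most once. Hence

$$\#\{\text{exits from }D(z,d)\}\le1+\#\{\text{flips of }z\text{ to defection with }d_z\ge d\}.\tag{A.4}$$

Note also that $\lambda\ge1$ and that $\lambda$ is nonincreasing.

(a) Let $z\sim y$ and $d\ge k/2$. By (R3), the right side of (A.4) has mean $\lesssim q^{\sigma+k-d}$. By (R2), the exit rate is $\gtrsim q^{4x-\sigma}$. Therefore $\langle D(z,d)\rangle\lesssim q^{2\sigma-4x+k-d}$. Multiply by $q^{-k}F_z\le q^{d+1-k}$ and sum over $z$ and $d$. Values $d<k/2$ contribute $\lesssim q^{1-4x}$.

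(b) Put $N_y=\langle y\text{ has no strong neighbor}\rangle$. For $z=y$, the right side of (A.4) has mean

$$\lesssim1+q^\sigma\lambda(d)\big(\langle\Theta_y\rangle+N_y\big).$$

When $y$ has a strong neighbor, the exit rate is $\gtrsim q^{-\sigma}\max(\lambda(d),q^{4x})$. For $d\le k/2$ this follows from (R3), and for $d>k/2$ from (R2) and (R3) together. Summing over $d$ gives

$$\langle y\text{ defects}\rangle\lesssim N_y+q^{\sigma-4x}+q^{2\sigma}\big(\langle\Theta_y\rangle+N_y\big).$$

Now apply (a).

(c) Let $f\le\ell<n-K$. The number of steps $\ell\to\ell+1$ of $\ell_y$ exceeds the number of reverse steps by at most one. By (R1) and (R2),

$$q^{(\theta\wedge\ell)-\sigma}\langle s_y=1,\ \ell_y=\ell\rangle\lesssim q^\gamma+q^{(\theta\wedge\ell)+\sigma}\langle y\text{ defects}\rangle.$$

Divide, sum over $\ell$, and add the time spent defecting. ∎

### A.4. Repairing a cluster

A *hub* is a strong vertex with at least $m$ strong children. Let $u$ be a hub at time 0, and work in the branch of its parent. Choose $m$ strong children of $u$, and call one of them $v$.

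We form a *team* as follows.

- The member of level 0 is $u$.
- The members of level 1 are the chosen children.
- A child of $v$ joins permanently, at level 2, when it first becomes strong after having been a tip at some time $t\ge0$.

The team is *intact* when all its members are strong. A *setback* is a flip that does one of two things: it makes a strong member cease to be strong, or it lowers $\ell_y$ to a value below $(3-g)x+m$ for a member $y$ of level $g$. The team *collapses* at the $m$th setback since it was last intact.

Let $\xi$ be the first time at which sparsity fails for the parent of $u$ or for a vertex of $B_u$ within three generations of $u$. Let $\zeta$ be the earlier of $\xi$ and the collapse.

Before $\zeta$, a member $y$ of level $g$ has $\ell_y\ge(3-g)x$, since $\ell_y$ falls in unit steps from at least $n-K\ge3x+m$. In particular, members are busy. A flip of a busy vertex changes no $\ell_y$, and any other flip lowers at most one $\ell_y$. Each setback therefore weakens at most one member, so $u$ has a strong child at all times before $\zeta$.

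**Lemma 5.** *For a stopping time $\tau<\zeta$, on the interval $[\tau,(\tau+1)\wedge\zeta)$ we have*

$$\langle\text{the team is not intact}\rangle\lesssim q^{2\sigma-x}.\tag{A.5}$$

*Moreover, with probability $1-o(1)$, either $\xi\le T$, or the team has not collapsed by time $T$ and is intact at $T$.*

*Proof.* We claim that a member $y$ of level $g$ satisfies

$$\langle y\text{ defects}\rangle\lesssim q^{5\sigma-(4-g)x},\qquad\langle y\text{ is not strong}\rangle\lesssim q^{2\sigma-(3-g)x}.\tag{A.6}$$

For a member that joins during the interval, the integrals start when it joins.

The first bound for $g=0$ is Lemma 4(b), because $u$ always has a strong neighbor. At any level, the first bound implies the second by Lemma 4(c) with $f=(3-g)x$, since $5\sigma\le x$. The second bound at level $g$ implies the first at level $g+1$ by Lemma 4(b), using the member's parent as its strong neighbor. This proves (A.6) and hence (A.5).

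Now stop the interval also when the team becomes intact. By (R1), (R2) and (A.6), the expected number of setbacks is

$$\lesssim q^\sigma q^{2\sigma-x}+\sum_{g=0}^2q^{(3-g)x+m+\sigma}\,q^{5\sigma-(4-g)x}\lesssim q^{-x/2}.$$

By (A.5), the probability that the stopped interval has length one is also $\lesssim q^{-x/2}$. So after any setback before $\zeta$, the probability that another occurs before the team is intact again or $\xi$ is reached is $\lesssim q^{-x/2}$.

The expected number of departures from the intact state by time $T$ is $\lesssim Tq^\sigma$. A collapse requires $m-1$ further setbacks in succession. Its probability before $T\wedge\xi$ is therefore $\lesssim q^{2\gamma J+\sigma-(m-1)x/2}$. This is $o(1)$, because the exponent is at most

$$4\Gamma^2+12\Gamma-62.5\,\Gamma\,(\Gamma/10-1)<0.$$

Finally, suppose that $\zeta>T$ and that the team is not intact at $T$. Then during $[T-q^{-x/2},T]$, either it is never intact or some strong member is weakened. These events have probabilities $\lesssim q^{2\sigma-x/2}$, by (A.5), and $\lesssim q^{\sigma-x/2}$, respectively. ∎

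### A.5. Creating a new hub

**Lemma 6.** *With probability at least $1-e^{-m/4}-o(1)$, either $\xi\le T$, or at time $T$ the vertex $v$ is strong and has $m$ strong children, each of which was a tip at some time in $[0,T]$.*

*Proof.* Let $i$ be an integer, and condition on the past at time $i$, with $\zeta>i$. We show that

$$\mathbb P\big(\zeta\le i+1\text{ or a new member joins during }(i,i+1]\big)\ge n\nu/3.\tag{A.7}$$

We may assume that $\mathbb P(\zeta\le i+1)<n\nu/3=o(1)$.

A *launch* is a birth from a tip child $y$ of $v$ while $v$ is strong. Launches have rate at most $n^2q^{-\gamma}=o(1)$. While $v$ is strong, their rate is at least $(1-o(1))(n-K)nq^{-\gamma}$. By (A.5), a first launch occurs in $(i,i+3/4]$, no later than $\zeta$, with probability at least

$$\big(\tfrac34-o(1)\big)(n-K)\,nq^{-\gamma}.\tag{A.8}$$

After the launch, suppose that $v$ and $y$ cooperate and that the only cooperators below $y$ are $j$ of its children, where $1\le j<n-K$. Then $y$ converts another child at rate

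$$a_j=\frac{(n-j)q^{j+1-\gamma}}{q+q^{-\theta}(q^{j+1-\gamma}+n)}.$$

All other flips in $B_y$ have total rate at most

$$e_j=jnq^\gamma+jnq^{-\gamma}+nq^{\gamma-j}.$$

For $j<J$ we have $a_j/e_j=(1+o(1))r_j$, and for $j\ge J$ we have $a_j/e_j\to\infty$. All $r_j$ are at most one, and at most one of them does not tend to zero. Hence

$$\prod_{j=1}^{n-K-1}\frac{a_j}{a_j+e_j}\ge\big(\tfrac12-o(1)\big)\prod_{j=1}^{J-1}r_j.\tag{A.9}$$

We must also keep $v$ cooperating during this unlikely ascent. Consider an auxiliary process in which the only flips in $B_y$ are conversions of children of $y$, at rate $a_j+e_j$. All rates outside $B_y$ are unchanged. Mark the conversion from $j$ to $j+1$ independently with probability $a_j/(a_j+e_j)$. The true and auxiliary processes can be coupled to agree until $v$ flips, an unmarked conversion occurs, or $y$ becomes strong.

Since $e_j\ge q^\gamma$, the auxiliary ascent takes time less than $1/4$ with probability $1-o(1)$. During it, $y$ is a busy cooperator and contributes to neither $\Theta_v$ nor $\ell_v$. The proofs of Lemma 4(a) and (c) for $v$ therefore apply unchanged.

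Stop the auxiliary process at the earliest of the end of the ascent, time $1/4$ after the launch, $\zeta$, a flip of $v$, or a fall of $\ell_v$ below $n-K-1$. Until then $F_v\ge q^{k-\sigma}$. The last two causes of stopping are unlikely:

- A flip of $v$ has probability at most $q^\sigma\langle\Theta_v\rangle=o(1)$.
- A fall below $n-K-1$ has probability $\lesssim q^\gamma\langle v\text{ is not strong}\rangle=o(1)$, by Lemma 4(c) with $f=4x$.

The marks are independent of the auxiliary process. Multiplying (A.8) and (A.9) thus gives the lower bound $(\frac38-o(1))(n-K)\nu\ge n\nu/3$, which proves (A.7).

The number of $i<T$ for which the event in (A.7) occurs dominates a binomial variable of mean $Tn\nu/3\ge2m$. By Chernoff's bound it is at least $m$, except with probability $e^{-m/4}$. If $\zeta>T$, this yields $m$ members of level 2. Lemma 5 completes the proof. ∎

### A.6. Survival probability

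Call $B_p$ *good* if some child of $p$ is a hub and every vertex of $B_p$ within six generations of $p$ has at most $K/2$ busy children.

**Lemma 7.** *Let $B_p$ be good at time 0. For large $q$, in every environment, with probability at least $1-2^{-12}$ there are two vertices three generations below $p$ whose branches are good at time $3T$.*

*Proof.* Apply Lemma 3 twice to every vertex $z\in B_p$ within nine generations of $p$: once from time 0, and once from the first time at which $z$ is not busy. Except with probability $2k^{10}e^{-m/10}+o(1)$, the following hold.

1. Every vertex within six generations of $p$ is sparse throughout $[0,3T]$.
2. Every vertex within nine generations that is non-busy at some time in $[0,3T]$ has at most $K/2$ busy children at time $3T$.

Next apply Lemma 6 five times. Property 1 rules out its alternative involving $\xi$ in each case.

- During $[0,T]$, the initial hub turns a child $v$ into a hub. Choose two strong children $p_1,p_2$ of $v$ that were tips during this period.
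- During $[T,2T]$, the hub $v$ turns each $p_i$ into a hub.
- During $[2T,3T]$, each $p_i$ turns one of its children into a hub.

When $p_i$ was a tip, no vertex of $B_{p_i}$ was busy. Property 2 therefore shows that both branches $B_{p_i}$ are good at time $3T$.

The total failure probability is at most $2k^{10}e^{-m/10}+5e^{-m/4}+o(1)$. Since $m\ge\sqrt k/10$ and $k\ge10^9$, this is below $2^{-12}$ for large $q$. ∎

*Proof of Theorem 1.* Place the initial cooperator at a child $u$ of $o$. With positive probability, the first flips convert all children of $u$ and then all children of $m$ of them. The branch $B_o$ is then good.

Suppose that we have $Z$ disjoint good branches. By Lemmas 1 and 7, the probability that more than a quarter of them fail to produce two good branches after time $3T$ is at most

$$2^Z(2^{-12})^{Z/4}=4^{-Z}.$$

Otherwise we obtain at least $3Z/2>Z$ disjoint good branches. Starting from $Z=1$, this growth continues forever with probability at least $1-\sum_{Z\ge1}4^{-Z}=2/3$. Cooperation therefore survives with positive probability. ∎
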